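# An aggregated projection step for solving hypomonotone weak Minty variational inequalities beyond the Lipschitz threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify Bnouhachem's extension of He and Liao's method so that its additional projection step uses a sum of many cuts. The new method converges for every solvable variational inequality with a continuous pseudomonotone operator, with no lower bound assumed on the step sizes. It also applies when the operator is $L$-Lipschitz and $\mu$-hypomonotone and there is a weak Minty point of parameter $\sigma$ within distance $R$ of the starting point. The condition needed is $\sigma\mu<1$, so $\sigma L$ may be arbitrarily large. In this case all cluster points are solutions, and a residual $\varepsilon\le\mu R$ is reached with
$$O\Big(\frac{L\mu R^2}{(1-\sigma\mu)\varepsilon^2}\Big)$$
evaluations and projections. The method uses $\sigma$ and $L$ but not $\mu$. For $L\ge4\mu$ and $\varepsilon\le\mu R/6$ we prove a matching lower bound for deterministic methods in high dimension.

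*MSC:* 49J40; 65K15; 90C60

*Keywords:* Variational inequalities; Projection method; Self-adaptive rules; Weak Minty condition; Oracle complexity

## 1. Introduction

Equilibrium problems in economics, transportation and min-max optimization are often written as variational inequalities. Projection methods suit large instances because they need only operator values and projections. The extragradient method [10] removed the strong monotonicity required by the basic projection method. He and Liao [9] optimized its correction step, and Bnouhachem [2] appended a further projection with its own optimal step length. The main theorem of [2] asserts convergence for continuous pseudomonotone operators. Its proof uses a positive lower bound on the step sizes, and no complexity bound is stated.

Later work weakened the monotonicity assumption. A solution of the Minty problem suffices for convergence [17] and, for Lipschitz operators, for an $O(\varepsilon^{-2})$ residual complexity [6]. Diakonikolas, Daskalakis and Jordan [7] introduced the weak Minty condition, which allows a defect of size $\sigma$. For $L$-Lipschitz operators the admissible range grew from $\sigma L<1/8$ to $\sigma L<1/2$ [14], to $\sigma L<1-1/e$ without constraints [8], and then to $\sigma L<1$ [1,15,19]. The bound of [1] has order $L^2R^2(1-\sigma L)^{-3}\varepsilon^{-2}$ up to logarithms, where $R$ is the initial distance to a weak Minty point.

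These results let the Lipschitz constant control both the smoothness of the operator and its failure to be monotone. We separate the two by using the hypomonotonicity constant $\mu\le L$. We propose a three-step method whose third step is that of [2], applied to an aggregated cut, and prove the following.

* With $\sigma=0$, the whole sequence converges for every continuous pseudomonotone problem that has a solution (Theorem 4.2).
* For Lipschitz problems with a weak Minty point and $\sigma\mu<1$, all cluster points are solutions. The whole sequence converges if all solutions are weak Minty points, or if the cuts are retained (Theorem 4.2). A residual $\varepsilon$ costs
$$O\Big(\frac1{1-\sigma\mu}\Big(1+\sigma L+\frac{LR}{\varepsilon}+\frac{L\mu R^2}{\varepsilon^2}\Big)\Big)$$
evaluations, although $\mu$ is not an input (Theorem 4.3).
* For deterministic methods in high dimension, this bound is optimal up to a constant factor when $L\ge4\mu$ and $\varepsilon\le\mu R/6$. In that range no dimension-free bound exists if $\sigma\mu\ge1$. On the class with $\sigma=0$, it is optimal for all $0\le\mu\le L$ and $\varepsilon\le LR/4$ (Section 6).

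## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous. We seek $u^*\in K$ with
$$\langle T(u^*),v-u^*\rangle\ge0\qquad\forall v\in K.\tag{2.1}$$
The solution set is denoted by $S^*$. Write $A=T+N_K$, where $N_K$ is the normal cone. Then (2.1) reads $0\in A(u^*)$, and the *residual* of $u\in K$ is $\operatorname{dist}(0,A(u))$.

The projection $P_K$ is nonexpansive, $z-P_K(z)\in N_K(P_K(z))$, and
$$\|P_K(z)-v\|^2\le\|z-v\|^2-\|z-P_K(z)\|^2\qquad\forall v\in K.\tag{2.2}$$
For $\rho>0$, the zeros of $r(u,\rho)=u-P_K[u-\rho T(u)]$ are the solutions of (2.1).

**Lemma 2.1** (see [4]). *For $u\in K$, the ratio $\|r(u,\rho)\|/\rho$ is nonincreasing in $\rho>0$.*

For $\sigma\ge0$, the set of *weak Minty points* is
$$S_\sigma=\{u^*\in K:\ \langle w,z-u^*\rangle\ge-\sigma\|w\|^2\ \text{ for all }z\in K,\ w\in A(z)\}.$$
If $T$ is pseudomonotone, that is, $\langle T(u),z-u\rangle\ge0$ implies $\langle T(z),z-u\rangle\ge0$, then $S^*\subset S_0$. We call $T$ *$\mu$-hypomonotone* if
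$$\langle T(u)-T(z),u-z\rangle\ge-\mu\|u-z\|^2\qquad\forall u,z\in K.$$
Every $L$-Lipschitz operator is $L$-hypomonotone.

The method has parameters $\sigma\ge0$, $L>0$ and $\gamma\in(0,2)$. In Sections 3 and 4 we assume that $S_\sigma\ne\emptyset$ and that one of the following holds.

**(A)** $\sigma=0$. Here $T$ is only continuous, and $L$ is an arbitrary positive number.

**(B)** $T$ is $L$-Lipschitz on $\mathbb R^n$ and $\mu$-hypomonotone, with $0\le\mu\le L$ and $\vartheta:=1-\sigma\mu>0$.

All inner iterations use one extragradient step, in the form found in [3]. Given a map $F$, a number $\eta>0$ and vectors $b,e$, define $(z^+,e^+)=\Psi(F,\eta;b,e)$ by
$$y=b-\eta e,\qquad z^+=P_K[b-\eta F(y)],\qquad \hat e=(b-z^+)/\eta,\qquad e^+=\hat e+F(z^+)-F(y).$$

**Lemma 2.2.** *We have $e^+\in F(z^+)+N_K(z^+)$. If $F$ is $\Lambda$-Lipschitz, then*
$$\|e^+\|^2-\|e\|^2\le2\langle e^+-e,\hat e\rangle-(1-\eta^2\Lambda^2)\|\hat e-e\|^2.\tag{2.3}$$

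**Proof.** The inclusion follows from $\hat e-F(y)\in N_K(z^+)$. Since $z^+-y=\eta(e-\hat e)$, we have $\|e^+-\hat e\|\le\eta\Lambda\|e-\hat e\|$. Insert this into the identity
$$\|e^+\|^2-\|e\|^2=2\langle e^+-e,\hat e\rangle+\|e^+-\hat e\|^2-\|e-\hat e\|^2.\qquad\square$$

## 3. Basic results

We first describe one *trial* at a point $u\in K$ with a *margin* $t>0$. Put
$$\rho=\sigma+t,\qquad\theta=\frac t{2\rho},\qquad\eta_0=\frac2{2+\rho L},\qquad\eta=\frac1{2+2\rho L},\qquad a=\frac{\theta\eta}{1000}.$$
The numerical constants have not been optimized.

**Algorithm 3.1.**

**Step 1 (prediction).** Let $F(z)=z-u+\frac\rho2T(z)$, $x_0=u$ and $\xi_0=0$. For $i=0,\dots,\lceil6/\eta_0\rceil-1$ compute
$$(x_{i+1},\xi_{i+1})=\Psi\Big(F,\eta_0;\frac{u+ix_i}{i+1},\frac{i\,\xi_i}{i+1}\Big),\qquad h_{i+1}=\xi_{i+1}+u-x_{i+1}.$$
Leave the loop as soon as
$$\|\xi_{i+1}\|\le\tfrac14\|h_{i+1}\|,\tag{3.1}$$
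and call the three vectors $\tilde u,\xi,h$. If (3.1) never holds, the trial *fails*. If $h=0$, the trial *succeeds* and the method stops with the solution $\tilde u$.

**Step 2 (aggregation).** Let $z_0=\tilde u$, $v_0=2h$ and $J=\lceil3/a\rceil$. For $j=0,\dots,J$ set
$$D_j=a\sum_{i=0}^jv_i,\qquad\Phi_j=a\sum_{i=0}^j\Big(\langle v_i,u-z_i\rangle-\frac\sigma\rho\|v_i\|^2\Big).$$
If
$$\Phi_j>\tfrac1{12}\|h\|\,\|D_j\|,\tag{3.2}$$
the trial *succeeds*: put $D=D_j$, $\Phi=\Phi_j$ and go to Step 3. If (3.2) is false and $j=J$, the trial *fails*. Otherwise let
$$F_j(z)=z-u+D_j+\rho T(z),\qquad e_j=z_j+v_j-u+D_j,$$
$$(z_{j+1},\bar e_{j+1})=\Psi(F_j,\eta;z_j,e_j),\qquad v_{j+1}=\bar e_{j+1}+u-D_j-z_{j+1}.$$

**Step 3 (additional projection).** Set
$$u^+=P_K[u-\gamma\tau D],\qquad\tau=\Phi/\|D\|^2.$$

**Remark 3.1.** By Lemma 2.2, $h\in\frac\rho2A(\tilde u)$ and $v_j\in\rho A(z_j)$. The definition of $S_\sigma$ therefore gives the cut
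$$\langle D_j,u-u^*\rangle\ge\Phi_j\qquad\forall u^*\in S_\sigma.\tag{3.3}$$
In particular (3.2) forces $D_j\ne0$, so Step 3 is well defined.

We must show that trials with a small margin succeed. We begin with case (A).

**Lemma 3.1.** *Let $\sigma=0$. A trial at a solution succeeds. If trials at $(u_i,t_i)$ fail, with $u_i\to\bar u$ and $t_i\to0$, then $\bar u\in S^*$.*

**Proof.** If Step 1 ends with $h\ne0$, then $\Phi_0=2a\langle h,h-\xi\rangle\ge\frac32a\|h\|^2$, and (3.2) holds for $j=0$. So a failed trial violates (3.1) for $i=0$.

Put $\rho'=\eta_0\rho/2$ and $r=r(u,\rho')$. Then
$$x_1=u-r,\qquad\xi_1=\tfrac\rho2\big(Lr+T(x_1)-T(u)\big),\qquad h_1=\xi_1+r.\tag{3.4}$$
Condition (3.1) holds whenever $\|\xi_1\|\le\|r\|/5$, and in particular when $u\in S^*$. Suppose that a trial fails with $\rho\le\min\{1,1/(5L)\}$. Then (3.4) gives
$$\|r\|\le5\rho\|T(x_1)-T(u)\|\le11\rho'\|T(x_1)-T(u)\|.$$
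By Lemma 2.1, $\|r(u,1)\|\le11\|T(x_1)-T(u)\|$. Also $\|x_1-u\|\le\rho'\|T(u)\|$. Passing to the limit along $(u_i,t_i)$ gives $r(\bar u,1)=0$. □

For the rest of this section assume (B) and
$$t\le t_*:=\vartheta/(2\mu),$$
where $t_*=\infty$ if $\mu=0$. Then
$$1-\rho\mu\ge\theta.\tag{3.5}$$
This is clear for $\mu=0$. For $\mu>0$ we have $1-\rho\mu\ge\vartheta/2$ and $2\theta=t\mu/(1-\vartheta+t\mu)\le\vartheta/(2-\vartheta)\le\vartheta$.

The next proof is the potential argument for anchored extragradient methods [3,11,18].

**Lemma 3.2.** *The trial does not fail in Step 1.*

**Proof.** The map $F$ is $(1/\eta_0)$-Lipschitz, and $F+N_K$ is monotone by (3.5). Multiplying (2.3) by $\eta_0(i+1)^2/2$ gives
$$\begin{aligned}\tfrac{\eta_0}2\big((i+1)^2\|\xi_{i+1}\|^2-i^2\|\xi_i\|^2\big)&\le\langle(i+1)\xi_{i+1}-i\xi_i,\ u+ix_i-(i+1)x_{i+1}\rangle\\&=(i+1)\langle\xi_{i+1},u-x_{i+1}\rangle-i\langle\xi_i,u-x_i\rangle\\&\quad-i(i+1)\langle\xi_{i+1}-\xi_i,x_{i+1}-x_i\rangle.\end{aligned}$$
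The last line is nonpositive. Summing, we obtain for $i\ge1$
$$\tfrac12\eta_0i\|\xi_i\|^2\le\langle\xi_i,u-x_i\rangle=\langle\xi_i,h_i\rangle-\|\xi_i\|^2.$$
Hence $\|\xi_i\|\le\|h_i\|/(1+\eta_0i/2)$, which is at most $\|h_i\|/4$ once $i\ge6/\eta_0$. □

To study Step 2, let $H=\|h\|>0$ and
$$c=10^{-3},\qquad\omega=\theta\eta,\qquad\alpha=c\theta,\qquad\nu=1+a+\alpha.$$
Thus $a=c\omega=\alpha\eta$, $\eta\le\frac12$, $\omega\le\frac14$ and $\alpha\le\frac c2$. Put $D_{-1}=0$ and $\bar e_0=z_0+v_0-u=h+\xi$, so that $e_j=\bar e_j+av_j$ for all $j$. Define
$$p_j=u-D_{j-1}-z_j=v_j-\bar e_j,\qquad E_j=\|\bar e_j\|^2,\qquad B_j=\frac\alpha\nu\|p_j\|^2,\qquad W_j=\alpha\|v_j\|^2,$$
and $\zeta_j=(1+\omega/2)^{-j}E_0$. By (3.1),
$$E_0\le\tfrac{25}{16}H^2,\qquad\omega\sum_{j\ge0}\zeta_j=(2+\omega)E_0\le4H^2.\tag{3.6}$$

**Lemma 3.3.** *Whenever the quantities involved have been generated,*
$$E_j\le B_j+\zeta_j,\qquad2W_j\ge(1-c)B_j-c\zeta_j,\tag{3.7}$$
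$$\|D_j\|^2\le2\Phi_j+\tfrac32B_{j+1}+34cH^2.\tag{3.8}$$

**Proof.** Let
$$d_j=\frac{z_j-z_{j+1}}\eta-e_j,\qquad Q_j=\omega\|e_j\|^2+\tfrac14\|d_j\|^2,\qquad I_j=2a\langle v_j,e_j\rangle.$$
By (3.5), $F_j+N_K$ is $\theta$-strongly monotone. Its values at $z_j$ and $z_{j+1}$ contain $e_j$ and $\bar e_{j+1}$, so
$$\langle\bar e_{j+1}-e_j,e_j+d_j\rangle\le-\omega\|e_j+d_j\|^2.$$
Apply (2.3) with $\eta\Lambda=\frac12$, and use $2\|e_j+d_j\|^2\ge\|e_j\|^2-2\|d_j\|^2$. This gives $E_{j+1}\le\|e_j\|^2-Q_j$. Since $\|e_j\|^2\le E_j+I_j$, we get
$$E_{j+1}\le E_j+I_j-Q_j,\qquad Q_j\ge\omega E_{j+1}.\tag{3.9}$$

Next, $p_{j+1}-p_j=\eta(e_j+d_j-\alpha v_j)$ and $p_j=(1+a)v_j-e_j$. Convexity of the squared norm yields
$$\nu(B_{j+1}-B_j)\ge2a\langle p_j,e_j+d_j-\alpha v_j\rangle=\nu I_j-2a\|e_j\|^2-2a\alpha(1+a)\|v_j\|^2+2a\langle p_j,d_j\rangle.$$
We also have
$$(1+a)\|v_j\|^2\le2\|p_j\|^2+2\|e_j\|^2,\qquad\frac{2a}\nu\|p_j\|\|d_j\|\le4c\|d_j\|^2+\frac\omega8B_j.$$
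Therefore
$$I_j\le B_{j+1}-B_j+(\tfrac18+4c)\omega B_j+(2+4\alpha)c\omega\|e_j\|^2+4c\|d_j\|^2,$$
and so
$$I_j\le B_{j+1}-(1-\tfrac\omega4)B_j+16cQ_j.\tag{3.10}$$

Combine (3.9) and (3.10), noting that $(1-\frac\omega4)(1+\frac\omega2)\ge1$:
$$(1+\tfrac\omega2)E_{j+1}-B_{j+1}\le E_j-(1-\tfrac\omega4)B_j\le\frac{(1+\frac\omega2)E_j-B_j}{1+\frac\omega2}.$$
Induction gives the first inequality of (3.7). The second follows from
$$B_j\le2W_j+2\alpha E_j\le2W_j+c(B_j+\zeta_j).$$

In the following, sums run over $0\le i\le j$. By (3.9), $\sum Q_i\le E_0+\sum I_i$. Summing (3.10), and using (3.6) and $(1-16c)^{-1}\le1.02$, we find
$$\sum I_i\le1.02\Big(B_{j+1}+\frac\omega4\sum B_i+25cH^2\Big).\tag{3.11}$$
Since $\sigma/\rho=1-2\theta$ and $u-z_i=v_i-e_i+D_i$,
$$2\Phi_j=\sum\big(4\omega W_i-I_i+2\langle D_i-D_{i-1},D_i\rangle\big)\ge4\omega\sum W_i-\sum I_i+\|D_j\|^2.$$
By (3.6) and (3.7), $4\omega\sum W_i\ge2(1-c)\omega\sum B_i-8cH^2$. Together with (3.11) this proves (3.8). □

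The next theorem is the key to the complexity bound. It shows that Step 2 finds a cut whose distance from $u$ is a fixed fraction of $\|h\|$, however small $\theta$ is.

**Theorem 3.1.** *Under (B), every trial with $t\le t_*$ succeeds.*

**Proof.** Suppose not. By Lemma 3.2, $H>0$ and $\Phi_j\le H\|D_j\|/12$ for $0\le j\le J$. Then $2\Phi_j\le\frac12\|D_j\|^2+\frac1{72}H^2$, and (3.8) gives
$$\|D_{j-1}\|^2\le3B_j+\tfrac1{10}H^2\qquad(0\le j\le J).\tag{3.12}$$

Let $q_j=z_j+v_j-u=\bar e_j-D_{j-1}$, so that $q_0=h+\xi$. The map $z\mapsto z+\rho A(z)$ is monotone, and $z_j-z_0=q_j-\xi+h-v_j$. Hence
$$0\le\langle q_j-q_0,z_j-z_0\rangle=\|q_j-\xi\|^2-H^2-\langle v_j,q_j-q_0\rangle.$$
By (3.1), (3.7) and (3.12),
$$\|q_j-\xi\|^2\le3\big(E_j+\|D_{j-1}\|^2+\|\xi\|^2\big)\le12B_j+3\zeta_j+\tfrac12H^2.$$
With $\Phi_{-1}=0$ we have $\Phi_j-\Phi_{j-1}=2\omega W_j-a\langle v_j,q_j\rangle$. The last two displays and (3.7) give
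$$\begin{aligned}\Phi_j-\Phi_{j-1}+a\langle v_j,q_0\rangle&\ge\omega\big(2W_j+\tfrac c2H^2-12cB_j-3c\zeta_j\big)\\&\ge\omega\big(W_j+\tfrac13B_j+\tfrac c2H^2-4c\zeta_j\big).\end{aligned}$$

Put $Y_j=\omega\sum_{i\le j}(\frac13B_i+\frac c2H^2)$. Summation and (3.6) yield
$$Y_j+\omega W_j-16cH^2\le\Phi_j+\langle D_j,q_0\rangle\le\tfrac43H\|D_j\|\le\tfrac43H\|D_{j-1}\|+\tfrac43aH\|v_j\|.$$
The last term is at most $\omega W_j+\frac49c\eta H^2$. By (3.12),
$$Y_j\le\tfrac43H\Big(\sqrt{3B_j}+\frac H{\sqrt{10}}\Big)+17cH^2\le\frac4{\sqrt3}H\sqrt{B_j}+\tfrac12H^2.$$

Let $j_0=\lfloor2/a\rfloor$. For $j\ge j_0$ we have $Y_j\ge(j+1)aH^2/2\ge H^2$, so
$$Y_j^2\le\tfrac{64}3H^2B_j\le\frac{64H^2}\omega(Y_j-Y_{j-1}).$$
As $Y_j$ is increasing, it follows that
$$\frac1{Y_{j-1}}-\frac1{Y_j}\ge\frac\omega{64H^2}\qquad(j_0<j\le J).$$
Summing and using $Y_{j_0}\ge H^2$ gives $J-j_0\le64/\omega$. But $J-j_0\ge1/a=1000/\omega$, a contradiction. □

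## 4. Convergence of the proposed method

The number $t_*$ depends on the unknown $\mu$, so the margin is chosen by a self-adaptive rule.

**Algorithm 4.1.**

**Step 0.** Choose $u^0\in K$. Set $k=0$ and $t=\bar t:=\sigma+1/L$.

**Step 1.** Run a trial at $(u^k,t)$. While it fails, halve $t$ and repeat.

**Step 2.** Denote the data of the successful trial by $t_k,\rho_k,\tilde u^k,h^k,D^k,\Phi^k$, and put $w^k=2h^k/\rho_k\in A(\tilde u^k)$. If $h^k=0$, stop.

**Step 3.** Set $u^{k+1}=u^+$ and $t=2t_k$. Increase $k$ by one and return to Step 1.

Step 1 ends after finitely many trials, by Lemma 3.1 under (A) and by Theorem 3.1 under (B). Under (B), a margin is halved only if it exceeds $t_*$. Hence every trial satisfies
$$t\ge\bar t\quad\text{or}\quad t>t_*/2.\tag{4.1}$$

**Theorem 4.1.** *For every $u^*\in S_\sigma$,*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac{\gamma(2-\gamma)}{576}\rho_k^2\|w^k\|^2.\tag{4.2}$$
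*In particular $\{u^k\}$ is bounded.*

**Proof.** By (2.2) and (3.3),
$$\|u^+-u^*\|^2\le\|u-u^*\|^2-2\gamma\tau\Phi+\gamma^2\tau^2\|D\|^2=\|u-u^*\|^2-\gamma(2-\gamma)\frac{\Phi^2}{\|D\|^2}.$$
By (3.2), $\Phi^k/\|D^k\|>\|h^k\|/12=\rho_k\|w^k\|/24$. □

**Theorem 4.2.** *Let $S_\sigma\neq\emptyset$, assume (A) or (B), and suppose that Algorithm 4.1 does not stop at a solution.*

1. *Some cluster point of $\{u^k\}$ solves (2.1). Under (B), every cluster point does.*
2. *If $S^*\subset S_\sigma$, then $\{u^k\}$ converges to a solution. With $\sigma=0$, this covers every continuous pseudomonotone $T$ with $S^*\ne\emptyset$.*
3. *Suppose that the update is replaced by $u^{k+1}=P_{C_k}(u^k)$, where*
$$C_k=\{x\in K:\langle D^i,u^i-x\rangle\ge\Phi^i\ \text{ for }0\le i\le k\}.$$
*Then (4.2) holds with $\gamma=1$, and $\{u^k\}$ converges to a solution without the assumption $S^*\subset S_\sigma$.*

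**Proof.** (1) By (4.2), $h^k\to0$. Hence $\|u^k-\tilde u^k\|\le\frac54\|h^k\|\to0$.

Suppose first that $\inf\rho_k>0$, which holds under (B) by (4.1). Then $w^k\to0$. Passing to the limit in
$$\langle T(\tilde u^k)-w^k,x-\tilde u^k\rangle\ge0\qquad(x\in K)$$
shows that every cluster point is a solution.

Otherwise $\sigma=0$ and $\inf t_k=0$. Consider the infinitely many $k\ge1$ with $t_k<\min_{i<k}t_i$. Along them $t_k\to0$, and the trial at $(u^k,2t_k)$ has failed. By Lemma 3.1, any cluster point of this subsequence is a solution.

(2) Let $\bar u\in S^*\subset S_\sigma$ be a cluster point. By (4.2), $\|u^k-\bar u\|$ is nonincreasing, so it tends to zero.

(3) We follow Ye and He [17]. By (3.3), $S_\sigma\subset C_k$. Also $\|u^k-u^{k+1}\|\ge\Phi^k/\|D^k\|$. Thus (2.2), applied to $C_k$, gives (4.2) with $\gamma=1$, and part (1) remains valid. Let $\bar u\in S^*$ be a cluster point. The sets $C_k$ are closed and nested, so all of them contain $\bar u$. Hence $\|u^k-\bar u\|$ is again nonincreasing. □

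We now count all the work, including that of failed trials.

**Theorem 4.3.** *Assume (B), and let $\|u^0-u^*\|\le R$ for some $u^*\in S_\sigma$. For every $\varepsilon>0$, Algorithm 4.1 produces $\tilde u^k\in K$ and $w^k\in A(\tilde u^k)$ with $\|w^k\|\le\varepsilon$ after at most*
$$\frac{C_\gamma}{1-\sigma\mu}\Big(1+\sigma L+\frac{LR}\varepsilon+\frac{L\mu R^2}{\varepsilon^2}\Big)\tag{4.3}$$
*evaluations of $T$ and projections onto $K$, where $C_\gamma$ depends only on $\gamma$. If $\varepsilon\le\mu R$, this is at most $4C_\gamma L\mu R^2/((1-\sigma\mu)\varepsilon^2)$.*

**Proof.** *Cost of one trial.* If $t\ge\bar t$, then $\rho L\ge1$ and $\rho/t\le2$. If $t>t_*/2$, then $\rho\mu\ge\frac14$ and $\rho/t\le4/\vartheta$. By (4.1), every trial therefore has $\rho L\ge\frac14$ and
$$\chi(t):=(\sigma+t)^2/t\le4\rho/\vartheta.\tag{4.4}$$
A trial makes at most $\lceil6/\eta_0\rceil+J$ calls of $\Psi$. Its cost is thus $O((1+\rho L)\rho/t)=O(L\chi(t))$.

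*Successful trials.* Let $N$ be the first index with $\|w^N\|\le\varepsilon$. By (4.2),
$$Z^2:=\sum_{k<N}\rho_k^2\le\frac{576R^2}{\gamma(2-\gamma)\varepsilon^2},$$
so $N$ is finite. If $t_k>t_*/2$, then $\rho_k\le4\mu\rho_k^2$. If $t_k\le t_*/2$, no trial has failed yet, because after a failure all margins exceed $t_*/2$. In that case $t_k=2^k\bar t$ and $\rho_k\le2t_k$, so these indices contribute at most $4Z$ to $\sum_{k<N}\rho_k$. Finally, $\rho_0\le2\bar t$, and $\rho_N\le2\rho_{N-1}$ if $N\ge1$. By (4.4),
$$\sum_{k\le N}\chi(t_k)\le\frac4\vartheta\big(2\bar t+12Z+12\mu Z^2\big).\tag{4.5}$$

*Failed trials.* Between two failures with the same margin $t$ there is a success with margin $t/2$. Such a success also precedes the first failure with a given margin $t>\bar t$. Since $\chi(t)\le2\chi(t/2)$, the failures matched in this way contribute at most twice (4.5).

The remaining failures have distinct margins $2^{-i}\bar t>t_*$ with $i\ge0$. As $\chi(t)\le2\sigma^2/t+2t$, they contribute at most
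$$4\sigma^2/t_*+4\bar t\le8\sigma/\vartheta+4\bar t\le12\bar t/\vartheta.$$

The total cost is $O\big(L(\bar t+Z+\mu Z^2)/\vartheta\big)$, which is (4.3). The last assertion follows from $1\le L/\mu$ and $\sigma<1/\mu\le R/\varepsilon$. □

The same proof bounds the number of evaluations of $T$ for the variant in Theorem 4.2(3).

## 5. Relationship to some existing methods

* **He and Liao [9].** Let $\sigma=0$ and suppose that Step 1 ends after one step. By (3.4), $h$ is a positive multiple of their direction $u-\tilde u+\rho'(T(\tilde u)-T(u))$. Step 3 then moves along this direction with their step length.

* **Bnouhachem [2].** The third step of [2] starts from a point $\bar u$ with $\|\bar u-u^*\|^2\le\|u-u^*\|^2-s$. It is our Step 3 with $D=u-\bar u$ and $\Phi=(\|D\|^2+s)/2$. Our construction of $(D,\Phi)$ is different, and our theorems concern the modified method.

* **Hybrid proximal methods.** A relative error test followed by a half-space projection is due to Solodov and Svaiter [16]. Pethick, Mavrothalassitis and Cevher [15] use this device for $\sigma L<1$ and remove the logarithm in $1/\varepsilon$ from the bound of [1]. Their half-space comes from one approximate proximal point, whereas ours is a sum of cuts along a trajectory with a slowly moving centre $u-D_j$. Two time scales also appear in [7] and in the unconstrained optimistic method of [19].

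* **Alacaoglu, Kim and Wright [1].** Their Corollary 3.2 gives
$$\widetilde O\Big(\frac{(1+\rho L)R^2}{\varepsilon^2(\rho-\sigma)^2(1-\rho L)}\Big),\qquad\sigma<\rho<1/L.$$
They obtain well-posed subproblems from hypomonotonicity, so the range $\sigma\mu<1$ is suggested by their argument. The main new point here is the cost within that range. Theorem 4.3 replaces $L^2(1-\sigma L)^{-3}$ by $L\mu(1-\sigma\mu)^{-1}$ in the leading term, without logarithms.

* **Methods for $\sigma=0$.** Liu, Rafique, Lin and Yang [12] treat hypomonotone problems with a Minty point by an inexact proximal method. Its parameter is set from $\mu$, and its bound for Lipschitz operators contains a logarithm. For $\sigma=\mu=0$, (4.3) reduces to the known accelerated order $LR/\varepsilon$ [3,18], although our method is not told that $T$ is monotone.

To see that (B) is weaker than $\sigma L<1$, take $K=\mathbb R^4$, $L\ge2\mu>0$ and
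$$T=\begin{pmatrix}-\mu&\mu\\-\mu&-\mu\end{pmatrix}\oplus\begin{pmatrix}0&L\\-L&0\end{pmatrix}.$$
The least $\sigma$ with $S_\sigma\ne\emptyset$ is $1/(2\mu)$. Thus $\sigma\mu=\frac12$, while $\sigma L=L/(2\mu)$ is arbitrarily large.

## 6. Worst-case examples

In this section $K=\mathbb R^n$ and $u^0=0$. Let $\mathcal C$ be the class of $L$-Lipschitz, $\mu$-hypomonotone operators having a zero $u^*\in S_\sigma$ with $\|u^*\|\le R$. A deterministic method chooses each query point as a function of the earlier values of $T$, and its output counts as a query.

We say that $N$ queries are *insufficient* if, for all large $n$ and every such method, some $T\in\mathcal C$ has norm greater than $\varepsilon$ at each of the first $N$ query points.

**Theorem 6.1.**

1. *Let $L\ge4\mu>0$, $\varepsilon\le\mu R/6$ and $\sigma\mu<1$. Then $N$ queries are insufficient whenever*
$$N\le\frac{L\mu R^2}{1152(1-\sigma\mu)\varepsilon^2}.$$
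2. *Let $L\ge4\mu>0$, $\varepsilon\le\mu R/6$ and $\sigma\mu\ge1$. Then every $N$ is insufficient.*
3. *For all $\mu,\sigma\ge0$, every $N<LR/(2\varepsilon)$ is insufficient.*

Part (3) is the known bound for monotone operators (see [18]), included for completeness. The proof uses the resisting oracle and zero-chain technique [5,13].

Call $G:\mathbb R^N\to\mathbb R^N$ a *chain at $y^\circ$* if, for each $i$,
$$y_j=y_j^\circ\ \text{ for all }j\ge i\quad\Longrightarrow\quad G_j(y)=0\ \text{ for all }j>i.$$
Both examples below use a real number $m\ge1$ and the functions
$$f(s)=\tfrac12\max\{0,\min\{s,1-s\}\},\qquad\mathcal F(s)=\int_0^sf.$$
The function $f$ is $\frac12$-Lipschitz, with $f(0)=f(1)=0$ and $sf(s)\ge f(s)^2$. Moreover $\mathcal F(1)=\frac18$, $\mathcal F(s)\le s^2/4$, and
$$|\mathcal F(s')-\mathcal F(s)-f(s)(s'-s)|\le\tfrac12(s'-s)^2.\tag{6.1}$$

### 6.1. An example with a Minty point

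For $y\in\mathbb R^N$ put $\varphi_0=0$, $\varphi_i=\sqrt m\,y_i$, and
$$G_i(y)=\sqrt m(\varphi_i-\varphi_{i-1})+f(\varphi_i)/\sqrt m.$$

**Lemma 6.1.** *The map $G$ is a chain at $y^\circ=(1,\dots,1)/\sqrt m$. It is $4m$-Lipschitz and $1$-hypomonotone, with $G(0)=0$ and $\langle G(y),y\rangle\ge0$. If $y_N=y_N^\circ$, then $\|G(y)\|\ge\frac12$.*

**Proof.** The linear part is monotone and has norm at most $2m$. With the properties of $f$, this gives every assertion but the last. By (6.1),
$$G_i^2\ge(\varphi_i-\varphi_{i-1})^2+2f(\varphi_i)(\varphi_i-\varphi_{i-1})\ge2\mathcal F(\varphi_i)-2\mathcal F(\varphi_{i-1}).$$
If $\varphi_N=1$, summation gives $\|G\|^2\ge\frac14$. □

### 6.2. An example near the threshold

Let $0<\delta\le\frac14$, $\varsigma=1-\delta^2$ and $l\ge1$. For $y=(y_0,\dots,y_{l+1})$ put
$$\varphi_0=y_0,\qquad\varphi_i=\sqrt m\,y_i\quad(1\le i\le l),\qquad s_{l+1}=y_{l+1}.$$
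Define $s_l,\dots,s_1$ successively by
$$m(s_{i+1}-s_i)=\delta(k_i-b_i),\qquad k_i=\delta s_i-\varphi_i,\qquad b_i=\delta f(s_i).\tag{6.2}$$
This determines $s_i$, since $s\mapsto ms+\delta^2(s-f(s))$ is an increasing bijection of $\mathbb R$. Set
$$G_0=s_1,\qquad G_i=\sqrt m(\varphi_i-\varphi_{i-1})+\frac{k_i}{\sqrt m}\quad(1\le i\le l),\qquad G_{l+1}=\delta s_{l+1}-\varphi_l.$$

**Lemma 6.2.** *The map $G$ is a chain at $y^\circ=(\delta,\delta/\sqrt m,\dots,\delta/\sqrt m,1)$. It is $4m$-Lipschitz and $1$-hypomonotone, with $G(0)=0$ and*
$$\langle G(y),y\rangle\ge-\varsigma\|G(y)\|^2.\tag{6.3}$$
*If $y_{l+1}=1$, then $\|G(y)\|\ge\frac12$.*

**Proof.** *Chain property.* Clearly $G(0)=0$. Suppose that $y_j=y_j^\circ$ for $j\ge i$. Backward induction in (6.2) gives $s_j=1$ and $k_j=0$ for $\max\{i,1\}\le j\le l$. Hence $G_j=0$ for $j>i$.

*Hypomonotonicity.* A tilde denotes the difference between the values at two points, and sums run over $1\le i\le l$. By (6.2),
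$$\delta\tilde\varphi_i/m=\tilde s_i-\tilde s_{i+1}+\delta(\delta\tilde s_i-\tilde b_i)/m,\qquad|\tilde b_i|\le\delta|\tilde s_i|/2.$$
Multiply by $\tilde s_i$ and sum. With $X^2=\sum\delta^2\tilde s_i^2/m$, we get
$$\sum\delta\tilde s_i\tilde\varphi_i/m\ge\tfrac12\big(\tilde s_1^2-\tilde s_{l+1}^2+X^2\big).\tag{6.4}$$
For $1\le i\le l$,
$$(\tilde G_i+\tilde y_i)\tilde y_i=(\tilde\varphi_i-\tilde\varphi_{i-1})\tilde\varphi_i+\delta\tilde s_i\tilde\varphi_i/m.$$
Summing and adding the two end coordinates gives
$$\langle\tilde G+\tilde y,\tilde y\rangle\ge\tfrac12(\tilde s_1+\tilde\varphi_0)^2+\tfrac12(\tilde s_{l+1}-\tilde\varphi_l)^2+\delta\tilde s_{l+1}^2\ge0.$$

*Lipschitz constant.* The left side of (6.4) is at most $X^2/4+\sum\tilde y_i^2$, so $\tilde s_1^2+X^2\le4\|\tilde y\|^2$. Thus the map
$$y\mapsto(s_1,\ \delta s_1/\sqrt m,\dots,\delta s_l/\sqrt m,\ 0)$$
is $2$-Lipschitz. The rest of $G$ is a bidiagonal matrix with entries at most $m$ in absolute value. Hence $G$ has Lipschitz constant at most $2m+2\le4m$.

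*Inequality (6.3).* Let $\kappa_i=\delta s_i-\varphi_{i-1}$ for $1\le i\le l+1$. Then $G_{l+1}=\kappa_{l+1}$, and for $1\le i\le l$,
$$\varphi_i-\varphi_{i-1}=\kappa_i-k_i,\qquad\kappa_{i+1}=k_i+\delta^2(k_i-b_i)/m.$$
Since $m\ge1$, the first identity gives $G_i^2\ge\kappa_i^2-k_i^2+k_i^2/m$. The second then gives
$$G_i^2\ge\kappa_i^2-\kappa_{i+1}^2+\frac{k_i^2+2\delta^2k_i(k_i-b_i)}m.\tag{6.5}$$
Next, $G_iy_i=(\varphi_i-\varphi_{i-1})\varphi_i+(\delta k_is_i-k_i^2)/m$. By (6.2),
$$\frac{\delta k_is_i}m=\frac{s_{i+1}^2-s_i^2}2-\frac{\delta^2(k_i-b_i)^2}{2m^2}+\frac{\delta b_is_i}m,\qquad\delta b_is_i\ge b_i^2.$$
Put $V_i=\frac12(\varphi_{i-1}^2+s_i^2)-\varsigma\kappa_i^2$. These relations yield
$$G_iy_i+\varsigma G_i^2\ge V_{i+1}-V_i+\frac1m\Big\{\big(1-\tfrac{\delta^2}2\big)b_i^2+\delta^2\big[(2\varsigma-\tfrac32)k_i^2-(2\varsigma-1)k_ib_i\big]\Big\}.$$
The square bracket is at least $\frac38k_i^2-|k_ib_i|\ge-\frac23b_i^2$, so the expression in braces is nonnegative. At the two ends,
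$$V_{l+1}+G_{l+1}y_{l+1}+\varsigma G_{l+1}^2=\tfrac12(\varphi_l-s_{l+1})^2+\delta s_{l+1}^2\ge0,$$
$$-V_1+G_0y_0+\varsigma G_0^2=(\varsigma-\tfrac12)(\varphi_0^2+s_1^2)+(1-2\varsigma\delta)\varphi_0s_1+\varsigma\delta^2s_1^2\ge0.$$
The last inequality holds because $0\le1-2\varsigma\delta\le2\varsigma-1$. Summation proves (6.3).

*Lower bound on the norm.* By (6.1) and (6.2),
$$2\mathcal F(s_{i+1})-2\mathcal F(s_i)\le\frac{2b_i(k_i-b_i)+(k_i-b_i)^2}m=\frac{k_i^2-b_i^2}m.$$
Also $2\delta^2k_i(k_i-b_i)\ge-b_i^2$. If $s_{l+1}=1$, summing (6.5) and adding $G_0^2+G_{l+1}^2$ gives
$$\|G\|^2\ge s_1^2+2\mathcal F(1)-2\mathcal F(s_1)\ge\tfrac14.\qquad\square$$

### 6.3. Proof of Theorem 6.1

Let $G$ be a chain at $y^\circ$, with coordinates numbered $1,\dots,N$, and let $n\ge2N$. For $\lambda,\beta>0$ and a matrix $U$ with orthonormal columns $U_1,\dots,U_N$, set
$$T(x)=\lambda\beta\,U\,G(U^{\top}x/\beta+y^\circ),\qquad u^*=-\beta Uy^\circ.$$
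This multiplies the Lipschitz and hypomonotonicity constants of $G$ by $\lambda$ and divides its weak Minty parameter by $\lambda$.

When the method makes its $i$th query $x^i$, choose $U_i$ orthogonal to $U_1,\dots,U_{i-1}$ and to $x^1,\dots,x^i$. Then the argument of $G$ at $x^i$ agrees with $y^\circ$ in all coordinates $j\ge i$. By the chain property, $T(x^i)$ depends only on $U_1,\dots,U_i$, so the answers are consistent with the final $T$. At each of the first $N$ queries, the last coordinate of the argument equals $y_N^\circ$.

(1) Take $\lambda=\mu$, $\beta=3\varepsilon/\mu$ and $m=L/(4\mu)$. Put $\hat R=R/\beta\ge2$, so that $m\hat R^2=L\mu R^2/(36\varepsilon^2)$. Let $\vartheta=1-\sigma\mu$.

If $\vartheta\le\frac1{16}$, use Lemma 6.2 with $\delta^2=\vartheta$ and $l=\lfloor m\hat R^2/(2\vartheta)\rfloor$. Then $\|y^\circ\|^2\le2+\hat R^2/2\le\hat R^2$. If $\vartheta>\frac1{16}$, use Lemma 6.1 with $N=\lfloor m\hat R^2\rfloor$, for which again $\|y^\circ\|\le\hat R$.

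In both cases $T\in\mathcal C$, and the chain has length
$$N\ge\frac{m\hat R^2}{32\vartheta}=\frac{L\mu R^2}{1152\,\vartheta\varepsilon^2}.$$
At the first $N$ queries, $\|T(x^i)\|\ge\mu\beta/2>\varepsilon$.

(2) The set $S_\sigma$ increases with $\sigma$. Apply (1) with $\sigma'<1/\mu$ arbitrarily close to $1/\mu$.

(3) Take $G_i(y)=y_i-y_{i-1}$ with $y_0=0$, and let $y^\circ=(1,\dots,1)/\sqrt N$, $\lambda=L/2$, $\beta=R$. Then $T$ is monotone and belongs to $\mathcal C$. At the first $N$ queries $\sum_jG_j=1/\sqrt N$, so $\|G\|\ge1/N$. Hence $\|T\|\ge LR/(2N)>\varepsilon$ there. □

**Remark 6.1.** Part (1) matches Theorem 4.3 up to a constant factor. For $\sigma=0$, the bound (4.3) is optimal for all $0\le\mu\le L$ and $\varepsilon\le LR/4$. Indeed, apply part (1) with $\mu/4$ if $\mu R\ge24\varepsilon$, and part (3) otherwise. These lower bounds concern deterministic methods on $\mathcal C$. We do not claim optimality for randomized methods or for the smaller class of pseudomonotone operators.
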